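**Research Article**

Claude

*Autonomous unpublished manuscript*

# Exponentially Long Support Vector Regression Paths and the Exact Growth Rate of Well-Conditioned Lasso Paths

We study how many affine pieces the solution of $\ell_1$-regularized support vector regression can have as the sparsity parameter varies. The $n\times n$ matrix of the quadratic term is assumed positive definite, with condition number at most $\kappa$. Without the zero-sum constraint, a case that contains the Lasso with full column rank, the worst-case number is $2^{\rho^2n+O(\log n\,\log(\kappa n))}$, where $\rho=(\kappa-1)/(\kappa+1)$. With the constraint, it lies between $2^{(1-1/\kappa)n-3}$ and $O(\kappa n^{3/2}\log(\kappa n))\,2^n$. For the Gaussian kernel with a ridge of at most $1/8$, we construct $3k+1$ separated inputs on the real line, with condition number below $8$, and targets for which $2^k$ different sets of support vectors occur.

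## 1. Introduction

Support vector regression can be used to predict the strength of fibreboard from the settings of the press. For this purpose Li, Liu, and Zhu [1, problem (16)] solve

$$
\min\ \tfrac12x^TQx-y^Tx+\gamma\|x\|_1\quad\text{s.t.}\quad e^Tx=0,\quad -Ce\le x\le Ce. \tag{$P_1$}
$$

Here $Q=K+\lambda I$, $K$ is a kernel matrix, and the ridge $\lambda$ comes from the Huber loss. The samples with $x_i\ne0$ are the support vectors, and $\gamma$ is introduced to control their number. We write $(P_0)$ for the same problem without $e^Tx=0$. For large $C$, problem $(P_0)$ is the Lasso with Gram matrix $Q$.

The neural network of [1] treats one value of $\gamma$ at a time. The solution is piecewise affine in $\gamma$, and the ridge bounds the condition number of $Q$. One might therefore hope to list the models for all $\gamma$ cheaply, or to tune their size monotonically. We ask how much good conditioning can guarantee.

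Path-following methods are well known for the Lasso [2] and for support vector regression [3]. Gärtner, Jaggi, and Maria [4] constructed a linear support vector classifier, in dimension about $n/2$, with $\Omega(2^{n/2})$ sets of support vectors along its path. Mairal and Yu [5] proved that the Lasso with $n$ variables has exactly $(3^n+1)/2$ pieces in the worst case, using columns of rapidly decreasing norm. Recent bounds for the constrained Lasso likewise count sign patterns [6]. The path is short under the positive cone condition [2], and it has polynomial smoothed complexity [7]. To our knowledge, the dependence of the worst case on the condition number has not been determined.

Let $N_0(n,\kappa)$ and $N_1(n,\kappa)$ be the largest numbers of pieces for $(P_0)$ and $(P_1)$, over all $y$, all $C>0$, and all positive definite $Q$ with condition number at most $\kappa$. Our main result is

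$$
\log_2N_0(n,\kappa)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2n+O\big(\log n\,\log(\kappa n)\big). \tag{1}
$$

Thus every fixed $\kappa>1$ permits exponentially long paths, and the base of the exponential is determined exactly. With the equality constraint we prove

$$
2^{(1-1/\kappa)n-3}\le N_1(n,\kappa)\le O\big(\kappa n^{3/2}\log(\kappa n)\big)\,2^n. \tag{2}
$$

The two sides of (2) agree up to a polynomial factor when $\kappa=n$. For fixed $\kappa>1$, (1) and (2) show that the constraint strictly increases the growth rate, although we do not determine the increased rate.

Section 2 collects the tools, and Section 3 gives the basic properties of solution paths. Section 4 proves (1) and (2). Section 5 gives exponential examples with the Gaussian kernel, including one with a single input variable.

*Notations.* The vector $e$ consists of ones, $e_i$ is a coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. Throughout, $n\ge2$, $\kappa\ge1$, and $\rho=(\kappa-1)/(\kappa+1)$. Constants in $O(\cdot)$ are absolute.

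## 2. Preliminaries

**2.1. Threshold Operator.** For $\gamma\ge0$, let $\varphi_\gamma(t)=\gamma|t|$ on $[-C,C]$ and $\varphi_\gamma=+\infty$ elsewhere. Then $c\in\partial\varphi_\gamma(t)$ if and only if $t=T_\gamma(t+c)$, where

$$
T_\gamma(p)=\sum_{s=\pm1}s\big[(sp-\gamma)_+-(sp-\gamma-C)_+\big]. \tag{3}
$$

Both $T_\gamma$ and $p\mapsto p-T_\gamma(p)$ are $1$-Lipschitz. We apply $T_\gamma$ to vectors coordinatewise.

**2.2. Two Classical Theorems.** These are needed only in Section 5.

(i) *Poincaré–Miranda* [8]. A continuous map from a cube in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for every $i$, its $i$th component is negative on the lower $i$th face and positive on the upper one.

(ii) *Schoenberg* [9]. A symmetric $n\times n$ matrix with zero diagonal that is negative semidefinite on $e^\perp$ is the matrix of squared distances of $n$ points in $\mathbb R^{n-1}$.

**2.3. Separation of Scales.**

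**Lemma 1.** *Let $a_1,\dots,a_m\ge0$, $R\ge2$, and $0<\epsilon\le1$. One can cut $(0,\infty)$ at $O(m\epsilon^{-1}\log R)$ points so that each remaining open interval $(\ell_1,\ell_2)$ is of one of two kinds:*

*(i) short: $\ell_2\le(1+\epsilon)\ell_1$;*

*(ii) clear: every $a_i$ is either small, meaning $a_i\le\ell_1/R$, or large, meaning $a_i\ge R\ell_2$.*

*Both properties pass to subintervals.*

*Proof.* For each $a_i>0$, cut at the points $(1+\epsilon)^ja_i/R$, $j=0,1,\dots$, until $Ra_i$ is reached or passed. A remaining interval that meets some $(a_i/R,Ra_i)$ is short. Every other one is clear. □

## 3. Optimization Problems and Their Solution Paths

**3.1. General Model.** Let $Q$ be positive definite. Each of $(P_0)$ and $(P_1)$ has a unique solution $x(\gamma)$ for $\gamma\ge0$. A feasible $x$ is the solution exactly when

$$
c:=y-Qx-be\quad\text{satisfies}\quad c_i\in\partial\varphi_\gamma(x_i)\ \text{ for all } i, \tag{4}
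$$

with $b=0$ for $(P_0)$ and some $b\in\mathbb R$ for $(P_1)$.

The *state* of a coordinate is the member of

$$
\{-C\},\quad(-C,0),\quad\{0\},\quad(0,C),\quad\{C\} \tag{5}
$$

that contains it. The list of states is the *pattern* of $x$. For a fixed pattern, feasibility and (4) define a convex set of triples $(\gamma,x,b)$. By uniqueness, each pattern therefore occupies an interval of $\gamma$ on which $x(\gamma)$ is affine.

**Definition 2.** A *piece* is a maximal nondegenerate interval of $[0,\infty)$ on which $x(\gamma)$ is affine.

Different supports that each persist on an open interval belong to different pieces. The Lasso path is bounded, so our upper bounds, which are uniform in $C$, apply to it.

**3.2. Comparison of Two Solutions.** Multiplying $Q$, $y$, and $\gamma$ by one positive number does not change the solution. For all upper bounds we therefore assume $I\preceq Q\preceq\kappa I$, and we put

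$$
L=\kappa\sqrt n,\qquad \delta=\frac1{8L^2},\qquad R=32L^4. \tag{6}
$$

**Lemma 3.** *In either problem, let $x,x'$ be the solutions for $(y,\gamma)$ and $(y',\gamma')$, with any vectors $c,c'$ as in (4). Put $\ell=|\gamma-\gamma'|$ and $\eta=\|y-y'\|$. Then:*

*(i) $(x_i'-x_i)(c_i-c_i')\le\ell|x_i'-x_i|$ for every $i$;*

*(ii) $\|x-x'\|\le\eta+\sqrt n\,\ell$;*

*(iii) if $x\ne x'$, then $\|c-c'\|_\infty\le\ell+2\eta+2\kappa\|x-x'\|$;*

*(iv) if $x_ix_i'<0$ for some $i$, then $\min\{\gamma,\gamma'\}\le\eta+\kappa\|x-x'\|\le2\kappa\eta+L\ell$.*

*Proof.* If $x_i<x_i'$, choose $t\ne0$ strictly between them. Monotonicity of subdifferentials gives $c_i\le\gamma\operatorname{sgn}t$ and $c_i'\ge\gamma'\operatorname{sgn}t$. The case $x_i>x_i'$ is symmetric, so (i) holds.

Let $v=x'-x$ and $g=y-y'+Qv$, so that $c-c'=g-(b-b')e$. Summing (i) gives $v^Tg\le\ell\|v\|_1$. Hence $\|v\|^2\le(\eta+\sqrt n\,\ell)\|v\|$, which is (ii).

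In $(P_1)$, a nonzero $v$ has entries of both signs. Applying (i) to one of each gives $|b-b'|\le\|g\|+\ell$. This inequality is trivial in $(P_0)$, and (iii) follows.

Finally, $x_ix_i'<0$ implies $|c_i-c_i'|\ge\gamma+\gamma'$. Together with (iii) and (ii), this gives (iv). □

## 4. Main Results

**4.1. Proposed Construction.** We start from a folding recursion. For $\mu=2$, its triangular matrix is the one in Murty's exponential example for linear complementarity [10]; Fathi [11] gave a symmetric version. Here the recursion is placed inside a symmetric matrix arbitrarily close to a multiple of the identity. Additional coordinates, which stay nonzero, cancel the direct effect of $\gamma$ on it.

Split the indices into $F=\{1,\dots,k\}$, $k\ge1$, and a nonempty set $G$. Given signs $s\in\{\pm1\}^G$, define

$$
W=Q_{GG}^{-1}Q_{GF},\qquad S=Q_{FF}-Q_{FG}W,\qquad d=W^Ts-e. \tag{7}
$$

Let $M$ be the $k\times k$ lower triangular matrix with ones on the diagonal and a constant $\mu>1$ below it.

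**Lemma 4.** *Let $Q=Q(q)$ be positive definite for small $q>0$. Suppose that, for constants $\tau,\tau'>0$,*

$$
q^{j-i}S_{ij}\to\tau M_{ij},\qquad q^{-i}d_i\to\tau'\qquad(q\to0). \tag{8}
$$

*Then, for all small $q$ and every $C>0$, there is a $y$ for which each set $G\cup A$, $A\subseteq F$, is the support of the solution of $(P_0)$ on an open interval of $\gamma$. The box constraint is inactive on these intervals. The size of the support both rises and falls at least $2^{k-1}-1$ times.*

*If $W^Te=e$ and $s$ contains both signs, the same holds for $(P_1)$.*

*Proof. Step 1: the triangular system.* For $a\in\mathbb R^k$ and $t\in\mathbb R$, define

$$
w_i=a_i-t-\mu\sum_{j<i}(w_j)_+.
$$

Then $w_{i+1}=a_{i+1}-a_i+\phi(w_i)$, where $\phi(w)=w-\mu w_+$. The function $\phi$ maps each of $(-\infty,0)$ and $(0,\infty)$ bijectively onto $(-\infty,0)$.

Put $E_k=\{-1,1\}$. Given $E_{i+1}$, choose $a_{i+1}-a_i>\max E_{i+1}$, and let $E_i$ be the set of $w_i$ for which $w_{i+1}\in E_{i+1}$. Each element of $E_{i+1}$ has one negative and one positive preimage. Take $a_1=0$. As $w_1=-t$ runs through $E_1$, the vector $w$ takes all $2^k$ strict sign patterns.

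The two branches of $\phi$ have opposite monotonicity, so these patterns appear in reflected Gray code order. Consecutive patterns differ in one place, as do the first and the last.

With $u=w_+$, we obtain for every $A$ a number $t_A$ and a vector $u\ge0$ with support $A$ such that $a-t_Ae-Mu$ is zero on $A$ and negative off $A$.

*Step 2: perturbation.* The matrices $M_{AA}$ are invertible and the inequalities are strict. For small $q$, the conclusion therefore survives when $M$ is replaced by $(q^{j-i}S_{ij}/\tau)$, the vector $e$ by $(q^{-i}d_i/\tau')$, and $t_A$ by any nearby $t$. Multiply row $i$ by $q^i$ and rescale the variables. We obtain one vector $a$ and, for each $A$, an open interval of $t$ on which there is $u\ge0$ with support $A$ such that

$$
a-td-Su\ \text{ is zero on } A\text{ and negative off } A. \tag{9}
$$

By homogeneity, all these $a,t,u$ can be made as small as we wish.

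*Step 3: embedding.* Choose $\bar x$ with support $G$, signs $s$, and $\|\bar x\|_\infty<C$. For $(P_1)$, also require $e^T\bar x=0$. Set

$$
y_G=(Q\bar x)_G+s,\qquad y_F=(Q\bar x)_F+e+a,\qquad\gamma=1-t,
$$

$$
x_F=u,\qquad x_G=\bar x_G-Wu+Q_{GG}^{-1}(ts-be).
$$

Take $b=0$ for $(P_0)$. For $(P_1)$ take $b=t\,e^TQ_{GG}^{-1}s/(e^TQ_{GG}^{-1}e)$, which gives $e^Tx=0$ because $W^Te=e$. In both cases, substitution yields

$$
c_G=\gamma s,\qquad c_F=\gamma e+a-td-Su.
$$

For small $a,t,u$, the vector $x$ is strictly inside the box, $x_G$ has signs $s$, and $c_F>0$. Thus (9) gives (4). The Gray code order gives the number of rises and falls. □

**Theorem 5.** *For all $n\ge2$ and $\kappa\ge1$,*

$$
N_0(n,\kappa)\ge2^{\rho^2n-1},\qquad N_1(n,\kappa)\ge2^{(1-1/\kappa)n-3}.
$$

*These bounds also hold for the number of different supports, and also when the box is removed.*

*Proof.* Let $\Sigma_{ii}=1$ and $\Sigma_{ij}=2q^{|i-j|}$ for $i\ne j$. Then $q^{j-i}\Sigma_{ij}\to M_{ij}$ with $\mu=2$. We prescribe $W$ and $S$ by setting

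$$
x^TQx=\|x_G+Wx_F\|^2+x_F^TSx_F. \tag{10}
$$

In each case below, the bound is trivial if $k\le0$.

*Case 1: problem $(P_0)$.* Take $k=\lceil\rho^2n\rceil-1$, $|G|=m=n-k$, and

$$
s=e,\qquad W_{gi}=\frac{1+q^i}m,\qquad S=\frac nm\Sigma.
$$

Then $d_i=q^i$, so Lemma 4 applies. At $q=0$, the matrix $Q$ acts on the span of the normalized indicator vectors of $G$ and $F$ as

$$
\begin{pmatrix}1&\sqrt{k/m}\\ \sqrt{k/m}&(n+k)/m\end{pmatrix}.
$$

This matrix has eigenvalues $(n/m)(1\pm\sqrt{k/n})$. Every other eigenvalue of $Q$ is $1$ or $n/m$ and lies between these two. Since $\sqrt{k/n}<\rho$, the condition number is below $\kappa$ at $q=0$, and hence for small $q$.

*Case 2: problem $(P_1)$.* Take $G=H\cup\{o\}$ with $|H|=m=\lceil n/\kappa\rceil+1$, and $k=n-m-1$. Let $s=1$ on $H$ and $s_o=-1$. Put

$$
W_{gi}=\frac{1+q^i}m\quad(g\in H),\qquad W_{oi}=-q^i,\qquad S=\Sigma.
$$

Then $W^Te=e$ and $d_i=2q^i$, so Lemma 4 applies. At $q=0$ and for $e^Tx=0$,

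$$
x^TQx=\|x\|^2+\frac1m\Big[x_o^2-\Big(\sum_{g\in H}x_g\Big)^2\Big].
$$

On $e^\perp$, the Cauchy–Schwarz inequality bounds the squared sum by $m(1-m/n)\|x\|^2$. The form therefore lies between $(m/n)\|x\|^2$ and $(1+1/m)\|x\|^2$. Its condition number is less than $n/(m-1)\le\kappa$, and this remains true for small $q$.

Problem $(P_1)$ depends on $Q$ only through this restricted form. Keep the form and make $e$ an eigenvector, with an eigenvalue between the extreme eigenvalues of the form. The new matrix has condition number below $\kappa$ on $\mathbb R^n$. □

**4.2. Theoretical Analysis without the Equality Constraint.** In this subsection we consider $(P_0)$. Put $p=x+c=y+(I-Q)x$, so that $x=T_\gamma(p)$. A *wall* is a triple $\omega=(i,s,h)$ with $s=\pm1$ and $h\in\{0,C\}$. To each of the $4n$ walls we attach the function

$$
r_\omega(\gamma)=sp_i(\gamma)-\gamma-h. \tag{11}
$$

By Lemma 3(ii), each $r_\omega$ is $L$-Lipschitz.

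The path may be close to many walls at one parameter value, but the next lemma limits how many of them it can be close to again. Its proof uses the matrix inequality that underlies the classical Kantorovich inequality. Put $k=\lfloor\rho^2n\rfloor+1$.

**Lemma 6.** *Let $0\le\gamma'<\gamma$ and $\ell=\gamma-\gamma'$. At most $k$ walls satisfy both $|r_\omega(\gamma)|\le\delta\ell$ and $|r_\omega(\gamma')|\le\delta\ell$.*

*Proof.* Let $v=(x(\gamma')-x(\gamma))/\ell$ and $w=Qv=(c(\gamma)-c(\gamma'))/\ell$. Suppose that $(i,s,h)$ is such a wall. Since $T_\gamma(s(\gamma+h))=sh$, Section 2.1 gives

$$
|x_i(\gamma)-sh|\le\delta\ell,\qquad|c_i(\gamma)-s\gamma|\le\delta\ell,
$$

and likewise at $\gamma'$. Therefore

$$
|v_i|\le2\delta,\qquad|w_i-s|\le2\delta. \tag{12}
$$

Two such walls with the same coordinate would have the same $s$, and hence $C\le2\delta\ell$. Then $\|v\|_\infty\le4\delta$ and $\|w\|\le4\delta L\le1/2$, contrary to (12). So the walls in question, say $m$ of them, have distinct coordinates.

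The spectrum of $Q$ lies in $[1,\kappa]$, so

$$
\sum_i(w_i-v_i)(w_i-\kappa v_i)=v^T(Q-I)(Q-\kappa I)v\le0. \tag{13}
$$

By (12), each of the $m$ coordinates contributes at least $(1-4\kappa\delta)^2\ge1-1/n$.

Any other coordinate contributes a nonnegative amount unless $v_iw_i>0$. In that case Lemma 3(i) gives $|w_i|\le1$. Minimizing over $v_i$ then bounds its contribution below by

$$
-\frac{(\kappa-1)^2}{4\kappa}=-\frac{\rho^2}{1-\rho^2}.
$$

Since $m\le n$, (13) gives $m-1\le(n-m)\rho^2/(1-\rho^2)$. Hence $m\le\rho^2n+1$. □

For a bounded open interval $J\subset(0,\infty)$, let $Z(J)$ be the set of walls whose functions vanish somewhere in $J$.

**Lemma 7.** *If $|Z(J)|=k+m$ with $m\ge1$, then $J$ can be cut into $O(nL^3\log R)$ open intervals $J'$, each with $|Z(J')|\le k+\lfloor m/2\rfloor$.*

*Proof.* Let $j=k+\lfloor m/2\rfloor+1$. Let $\psi(\gamma)$ be the $j$th smallest of the numbers $|r_\omega(\gamma)|$, $\omega\in Z(J)$, and let $\gamma_0$ minimize this continuous function on the closure of $J$. We claim that

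$$
\psi(\gamma)>\delta|\gamma-\gamma_0|\qquad(\gamma\in J,\ \gamma\ne\gamma_0). \tag{14}
$$

Otherwise, at each of $\gamma$ and $\gamma_0$, at least $j$ walls in $Z(J)$ satisfy $|r_\omega|\le\delta|\gamma-\gamma_0|$. These two sets share at least $2j-k-m\ge k+1$ walls, contrary to Lemma 6.

Apply Lemma 1 to the $4n$ numbers $|r_\omega(\gamma_0)|$, with $\epsilon=\delta/L$. Cut $J$ at $\gamma_0$ and at the resulting distances on both sides of $\gamma_0$. This gives the stated number of intervals $J'=\gamma_0\pm(\ell_1,\ell_2)$, with $(\ell_1,\ell_2)$ short or clear.

*Case 1: the interval is short.* Fix $\gamma\in J'$. Every $\omega\in Z(J')$ satisfies

$$
|r_\omega(\gamma)|\le L(\ell_2-\ell_1)\le\delta|\gamma-\gamma_0|.
$$

By (14), $|Z(J')|<j$.

*Case 2: the interval is clear.* Put $\gamma_2=\gamma_0\pm\ell_2$. Since $R>L$, a wall with large $|r_\omega(\gamma_0)|$ keeps its strict sign between $\gamma_0$ and $\gamma_2$.

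Fix $\gamma=\gamma_0\pm\ell\in J'$ and put $\theta=\ell/\ell_2$. Let $\hat x,\hat p,\hat r_\omega$ be the averages of the values at $\gamma_0$ and $\gamma_2$, with weights $1-\theta$ and $\theta$. Define $\xi=\hat x-T_\gamma(\hat p)$.

In (3), the large walls contribute nothing to $\xi$. Each small wall contributes at most $\ell/R$ in absolute value, because $0\le a_++a'_+-(a+a')_+\le|a|$ for all real $a,a'$. Hence $\|\xi\|\le4\sqrt n\,\ell/R$.

By (4), the point $\hat x-\xi=T_\gamma(\hat p)$ is the solution at $\gamma$ for the target $y+(I-Q)\xi$. Lemma 3(ii) gives $\|x(\gamma)-\hat x\|\le\kappa\|\xi\|$, and so

$$
\|p(\gamma)-\hat p\|\le4\kappa(\kappa-1)\sqrt n\,\ell/R. \tag{15}
$$

Suppose that $r_\omega(\gamma)=0$. Then $|r_\omega(\gamma_0)|$ is small, and (15) yields

$$
\theta|r_\omega(\gamma_2)|\le|\hat r_\omega|+\ell/R\le4L^2\ell/R=\delta\ell.
$$

Thus every $\omega\in Z(J')$ satisfies $|r_\omega|\le\delta\ell_2$ at both $\gamma_0$ and $\gamma_2$. Lemma 6 gives $|Z(J')|\le k$. □

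**Theorem 8.** *For all $n\ge2$ and $\kappa\ge1$,*

$$
\rho^2n-1\le\log_2N_0(n,\kappa)\le\rho^2n+O\big(\log n\,\log(\kappa n)\big).
$$

*The same bounds hold for the Lasso with $n$ variables and a positive definite Gram matrix of condition number at most $\kappa$.*

*Proof.* The lower bound is in Theorem 5. The solution is zero for $\gamma\ge\|y\|_\infty$, so start from $J=(0,\|y\|_\infty)$, where $|Z(J)|\le4n$. Apply Lemma 7 repeatedly. After at most $\log_2(8n)$ rounds we have $(\kappa n)^{O(\log n)}$ intervals, in each of which at most $k$ wall functions have a zero.

In one such interval, the set $\{\omega:r_\omega(\gamma)>0\}$ takes at most $2^k$ values. When this set is fixed, (3) is affine on a convex set of pairs $(p,\gamma)$. By uniqueness, each value therefore occupies an interval on which $x(\gamma)$ is affine. The path has at most $2^k(\kappa n)^{O(\log n)}$ pieces. □

**4.3. Theoretical Analysis with the Equality Constraint.** We now show that on each of a few intervals, a coordinate can use only two of its five states. The argument applies to both problems.

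**Lemma 9.** *One can cut $(0,\infty)$ into $O(nL\log R)$ open intervals on which no coordinate of $x(\gamma)$ takes both a positive and a negative value.*

*Proof.* Fix $x^0,c^0,b^0$ satisfying (4) at $\gamma=0$. Apply Lemma 1, with $\epsilon=1/L$, to the $3n+1$ numbers

$$
C,\qquad|x_i^0|,\qquad C-|x_i^0|,\qquad|c_i^0|.
$$

Lemma 3(iv) rules out opposite signs in a short interval. Let $\gamma'<\gamma$ lie in a clear interval, and put $a=\gamma'/R$. Each listed number is either at most $a$ (small) or greater than $R\gamma$ (large).

If $C$ is small, opposite signs would give $\gamma'\le\kappa\cdot2C\sqrt n\le2L\gamma'/R$ by Lemma 3(iv), which is false. Assume that $C$ is large.

Round each $x_i^0$ that is within $a$ of $\{0,\pm C\}$ to the nearest of these values. In $(P_1)$, restore the zero sum by adjusting one unrounded coordinate. If there is none, the rounded sum is a multiple of $C$ of absolute value at most $na<C$, so it is already zero. Call the result $\bar x$. Obtain $\bar c$ by replacing the small entries of $c^0$ with zero. Then

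$$
\|\bar x-x^0\|\le2na,\qquad\|\bar c-c^0\|\le na. \tag{16}
$$

Let $x,c,b$ satisfy (4) at $\gamma$, so that $\|x-x^0\|\le\sqrt n\,\gamma$. We need two observations.

First, $\bar x_i$ lies in the closure of the state of $x_i$. For a rounded coordinate, this holds because $|x_i-\bar x_i|<C$. For an unrounded one, $x_i^0$ is more than $R\gamma$ away from $\{0,\pm C\}$, so $x_i$, $x_i^0$, and $\bar x_i$ have the same state.

Second, $\bar c_i\ne0$ implies $x_i=x_i^0=C\operatorname{sgn}\bar c_i$. The last equality follows from (4) at $0$. If $x\ne x^0$, Lemma 3(iii) gives $c_i\operatorname{sgn}\bar c_i>(R-1-2L)\gamma>\gamma$, which proves the first.

Now put $\theta=\gamma'/\gamma$ and

$$
\hat x=\theta x+(1-\theta)\bar x,\qquad\hat c=\theta c+(1-\theta)\bar c.
$$

By the two observations, $\hat x$ has the same pattern as $x$, and $\hat c_i\in\partial\varphi_{\gamma'}(\hat x_i)$. With the multiplier $\theta b+(1-\theta)b^0$, the point $\hat x$ is therefore the solution at $\gamma'$ for the target

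$$
\hat y=y+(1-\theta)\big[Q(\bar x-x^0)+\bar c-c^0\big].
$$

By (16), $\|\hat y-y\|\le3\kappa na$. If $x(\gamma)$ and $x(\gamma')$ had opposite signs in some coordinate, so would $\hat x$ and $x(\gamma')$. Lemma 3(iv) would then give $\gamma'\le6\kappa^2na=6L^2\gamma'/R$, which is false. □

**Theorem 10.** *Both $N_0(n,\kappa)$ and $N_1(n,\kappa)$ are at most $O(\kappa n^{3/2}\log(\kappa n))\,2^n$.*

*Proof.* We first bound the length of the path. On an open interval with constant pattern, put $v=-dx/d\gamma$. Let $A=\{i:0<|x_i|<C\}$ and $s_i=\operatorname{sgn}x_i$. The vector $v$ is supported on $A$. Differentiating (4) gives $(Qv)_i=s_i+\beta$ on $A$ for some $\beta$, with $\beta=0$ in $(P_0)$. Hence

$$
-\frac d{d\gamma}\|x\|_1=s^Tv=v^TQv. \tag{17}
$$

If $v\ne0$, then $\|Qv\|\ge1$. This is immediate in $(P_0)$. In $(P_1)$, equation (17) and $e^Tv=0$ force both signs to occur in $A$, so two entries of $Qv$ differ by $2$.

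It follows that $v^TQv\ge\|v\|^2\ge\|v\|/\kappa$. By (17), the path has length at most $\kappa\|x(0)\|_1\le\kappa nC$.

Cut the path into at most $\kappa n+1$ arcs of length less than $C$, and add the cuts of Lemma 9. On each resulting interval, no coordinate takes both signs, and none takes both the value $0$ and a value $\pm C$. Each coordinate thus uses at most two of the states (5), and at most $2^n$ patterns occur. □

Theorems 5 and 10 prove (2). In particular, $N_1(n,\kappa)=2^{n+o(n)}$ whenever $\kappa\to\infty$ and $\log\kappa=o(n)$. Theorem 10 also shows that any positive definite instance attaining the bound of Mairal and Yu has condition number at least $(3/2)^{n-o(n)}$.

## 5. Examples with the Gaussian Kernel

We return to the model of [1], with

$$
Q=K+\lambda I,\qquad K_{ij}=\exp\big(-\|z_i-z_j\|^2/(2\sigma^2)\big).
$$

For fixed $\lambda>0$ the condition number is at most $1+n/\lambda$. Theorem 10 then bounds the number of pieces by $2^n$ times a polynomial in $n$, whereas counting patterns gives only $5^n$.

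**5.1. Inputs on the Line.**

**Theorem 11.** *Let $0\le\lambda\le1/8$, $\sigma>0$, $C>0$, and $n=3k+1$ with $k\ge1$. There are real inputs $z_1,\dots,z_n$, at mutual distances greater than $0.9\sigma$, for which $Q$ has condition number below $8$ and the following holds. For suitable targets, the path of $(P_1)$ has at least $2^k$ pieces and $2^k$ different sets of support vectors. The number of support vectors both rises and falls at least $2^{k-1}-1$ times. The same is true for $(P_0)$.*

*Proof.* By rescaling the inputs, take $\sigma=1$. Place $k+1$ clusters from left to right, separated by gaps of length $D$. Cluster $0$ is a single point $o$. Cluster $i\ge1$ consists of a centre and two points at distance $h_i$ on either side of it, where

$$
\alpha_i=\exp(-h_i^2/2)\in[1/2,2/3].
$$

In particular, $h_i>0.9$. The centres form $F$ and the other points form $G$. Put $s_o=-1$ and $s=1$ on the rest of $G$. We let $D\to\infty$ with $k$ fixed.

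*Step 1: the condition $W^Te=e$.* Uniformly in $\alpha_1,\dots,\alpha_k$,

$$
(W^Te)_i-1\to\frac{2\alpha_i}{1+\lambda+\alpha_i^4}-1.
$$

The limit is negative at $\alpha_i=1/2$. It is positive at $\alpha_i=2/3$ because $\lambda\le1/8$. For large $D$, the Poincaré–Miranda theorem lets us choose the $\alpha_i$ so that $W^Te=e$ exactly. Since $2\alpha-\alpha^4$ increases on $[1/2,2/3]$, every $\alpha_i$ then tends to the unique root $\alpha$ in that interval of

$$
1+\lambda=2\alpha-\alpha^4. \tag{18}
$$

*Step 2: conditioning.* The matrix $Q$ tends to a block diagonal matrix with one block $1+\lambda$ and $k$ blocks

$$
B=\begin{pmatrix}1+\lambda&\alpha&\alpha^4\\ \alpha&1+\lambda&\alpha\\ \alpha^4&\alpha&1+\lambda\end{pmatrix}.
$$

By (18), the eigenvalues of $B/\alpha$ are

$$
2-2\alpha^3\qquad\text{and}\qquad 2-\alpha^3/2\pm\sqrt{2+\alpha^6/4}.
$$

Since $\alpha^3<0.3$, the ratio of the largest to the smallest is below $(1.85+1.423)/(1.85-1.423)<8$. The number $1+\lambda$ is a diagonal entry of $B$, so it lies between the extreme eigenvalues of $B$. Thus $Q$ has condition number below $8$ for large $D$.

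*Step 3: the limits (8).* Put $\varepsilon=\exp(-D^2/2)$. Let $\widehat Q$ be obtained by multiplying the block of $Q$ with rows in cluster $i$ and columns in cluster $j$ by $\varepsilon^{j-i}$. This is a diagonal similarity. Since $d=-2Q_{FG}Q_{GG}^{-1}e_o$, we have

$$
\varepsilon^{j-i}S_{ij}=(\widehat Q_{FF}-\widehat Q_{FG}\widehat Q_{GG}^{-1}\widehat Q_{GF})_{ij},\qquad
\varepsilon^{-i}d_i=-2(\widehat Q_{FG}\widehat Q_{GG}^{-1}e_o)_i. \tag{19}
$$

Entries of $Q$ between clusters $i\ne j$ are at most $\varepsilon^{(i-j)^2}$. Between adjacent clusters, the entry of the two facing points equals $\varepsilon$ and the others are $o(\varepsilon)$. Hence $\widehat Q$ tends to a block lower bidiagonal matrix $Q^\infty$ with the diagonal blocks of Step 2. Each subdiagonal block has one nonzero entry. It equals $1$ and joins the left point of a cluster to the rightmost point of the preceding cluster. The matrix $Q^\infty_{GG}$ is invertible, so we may pass to the limit in (19).

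To find column $j$ of the limiting Schur complement, set $x_F=e_j$, solve $(Q^\infty x)_G=0$, and read off $(Q^\infty x)_F$. The coefficients before cluster $j$ vanish. By (18), cluster $j$ has coefficients $(-1/2,1,-1/2)$, and the value at its centre is

$$
\tau=1+\lambda-\alpha=\alpha(1-\alpha^3).
$$

In a later cluster, let $\xi$ be the coefficient of the point just before it. The two outer coefficients solve

$$
\begin{pmatrix}1+\lambda&\alpha^4\\ \alpha^4&1+\lambda\end{pmatrix}
\begin{pmatrix}x_{\rm left}\\x_{\rm right}\end{pmatrix}
=\begin{pmatrix}-\xi\\0\end{pmatrix}.
$$

By (18), the value at the centre is $\alpha(x_{\rm left}+x_{\rm right})=-\xi/2$, and

$$
x_{\rm right}=\nu\xi,\qquad\nu=\frac{\alpha^2}{4(1-\alpha^3)}.
$$

The limiting entry for $i>j$ is therefore $\nu^{i-j-1}/4=\tau\alpha^{-3}\nu^{i-j}$. The same recursion, started from $x_o=1/(1+\lambda)$, gives $\varepsilon^{-i}d_i\to\nu^{i-1}/(1+\lambda)$.

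Thus (8) holds with $q=\nu\varepsilon$ and $\mu=\alpha^{-3}>1$. Lemma 4 completes the proof. □

For $\lambda>1/8$, repeat each sample $m=\lceil8\lambda\rceil$ times. By uniqueness, the copies have equal coefficients, and their sums solve the problem with ridge $\lambda/m$ and bound $mC$. Hence $m(3k+1)$ samples on the line give $2^k$ sets of support vectors. The statements on spacing and conditioning are not asserted for this extension.

**5.2. Inputs in High Dimension.**

**Proposition 12.** *Let $n\ge3$ and $\sigma,C>0$. For every sufficiently small $\lambda\ge0$, depending on $n$, there are inputs in $\mathbb R^{n-1}$ and targets for which the path of $(P_1)$ has $2^{n-2}$ different sets of support vectors. This number is optimal up to a factor of $4$.*

*Proof.* Take the matrix $Q'$ defined by (10) in Case 2 of Theorem 5, now with $m=1$. By Lemma 4, it gives $2^{n-2}$ supports. Put

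$$
\Delta_{ij}=\tfrac12(e_i-e_j)^TQ'(e_i-e_j),\qquad K=(1+\lambda)ee^T-\tau\Delta-\lambda I.
$$

Then $K_{ii}=1$, and $K+\lambda I$ has the same quadratic form as $\tau Q'$ on $e^\perp$.

For $\lambda=0$, the matrix $(-\tau^{-1}\log K_{ij})$ tends to $\Delta$ as $\tau\downarrow0$, and $\Delta$ is negative definite on $e^\perp$. Fix a small $\tau>0$. For all small $\lambda\ge0$, Schoenberg's theorem gives points with squared distances $-2\sigma^2\log K_{ij}$. Their Gaussian kernel matrix is $K$. Multiplying $y$ and $\gamma$ by $\tau$ reproduces the path of $Q'$. Finally, there are only $2^n$ possible supports. □

These examples are finely tuned, and their coefficients change very little from one piece to the next. They limit exact enumeration and monotone control of the support vectors, and they are compatible with efficient approximation of the path [5]. We do not know the exact growth rate of $N_1(n,\kappa)$ for fixed $\kappa>1$, or the best exponent for Gaussian inputs on the line.
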